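# Sharp Rates for Diffusion-based Semi-supervised Regression on Analytic Manifolds: A Quadratic Law for Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately any algorithm can learn a function in the diffusion space of an unknown analytic manifold. Suppose that $m$ of $N$ uniformly distributed inputs carry labels with noise level $\sigma\ge0$. As $m$ and $N/m$ grow, the optimal error is
$$\exp\Big(-(1+o(1))\min\Big\{\log\frac{\sqrt m}{\sigma},\ \frac t2\mu_m,\ \rho\sqrt{\mu_N}\Big\}\Big).$$
Here $t$ is the diffusion time, $\mu_k$ is the $k$-th Laplace eigenvalue, and $\rho$ is the radius of analyticity of the geodesics. The third term marks the limit of any improvement to the geometric error in the bound of Xia, Jiang and Shi. With exact labels, a learner matches the exponent available on a known manifold if and only if $N$ is asymptotically at least an explicit constant times $m^2$. Without unlabeled data, the number of labels needed for a given accuracy is squared, up to a constant factor. The upper bound rests on a random sampling inequality that holds at every density above the critical one. The lower bound holds near every closed analytic manifold and uses a van Trees inequality for exact nonlinear observations.

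## 1 Introduction

High-dimensional inputs often lie on a manifold of low dimension, and they are usually much cheaper to obtain than their labels. Semi-supervised methods therefore learn the manifold from unlabeled inputs and spend the labels on the regression function. This raises two quantitative questions: how many labels can be saved, and how many unlabeled inputs does the saving require?

We study these questions for the regression problem
$$y_i=f^*(x_i)+\xi_i,\qquad 1\le i\le m. \tag{1.1}$$
The inputs $x_1,\dots,x_N$ are uniform on an unknown closed $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. The function $f^*$ lies in the diffusion space $\mathcal H_t$, the reproducing kernel Hilbert space of the heat kernel. When $\mathcal M$ is known, kernel methods attain nearly parametric rates [21, 29].

For unknown $\mathcal M$, Xia, Jiang and Shi [28] estimate the heat kernel from $K$ eigenvectors of a graph Laplacian and then run a spectral algorithm. Under a source condition of order $r>1$, their bound on the largest error at the inputs is
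$$\tilde O\Big(m^{-\frac12+\alpha}+m^{1+\frac3{2r+1}}\Big(\frac1K+\Big(\frac{\log N}N\Big)^{\frac1{2d+8}}\Big)\Big). \tag{1.2}$$
The second term is the price of learning the geometry. Later work extends heat kernel estimates beyond the sample [13] and learns the heat semigroup at the rate $N^{-2/(d+6)}$, up to logarithms [7]. Minimax rates for Laplace eigenpairs are known when the difficulty comes from an unknown density [6, 10]. None of these results bounds the second term of (1.2) from below.

It is also unclear from earlier work whether unlabeled inputs are needed at all. Polynomially many suffice for graph-based priors [27], but the optimal rates for noisy regression of finite smoothness can be reached with none [3, 12, 25]. Niyogi's separation between supervised and semi-supervised learning [24] uses manifolds with no uniform bound on their geometry.

In this paper we answer both questions for uniformly analytic manifolds. Define
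$$\mathcal E(\mathcal M;m,N,\sigma)=\min\Big\{\log\frac{\sqrt m}{\sigma},\ \frac t2\mu_m,\ \rho\sqrt{\mu_N}\Big\}. \tag{1.3}$$
We construct an estimator with uniform error $e^{-(1-o(1))\mathcal E}$. We also show that no estimator improves on this exponent when $N/m\to\infty$, even at a single unlabeled input. By Weyl's law, the last two terms in (1.3) have orders $m^{2/d}$ and $N^{1/d}$. With exact labels, accuracy $\delta$ therefore requires of order $(\log\frac1\delta)^{d/2}$ labels and $(\log\frac1\delta)^{d}$ inputs. A supervised learner needs of order $(\log\frac1\delta)^{d}$ labels.

Each bound needs a new argument. General recovery theorems for function values [8, 16] oversample by a constant factor, which changes the constant in the exponent. We show that an arbitrarily small excess over Landau's critical density [18] suffices for independent samples. Lower bounds for manifold estimation usually hide a bump between the samples [1]. Analytic manifolds have no bumps, and distinct ones generate mutually singular data. Lower bounds for randomized linear information [17] do not apply either, because exact labels depend nonlinearly on the manifold. We instead integrate by parts along the set of models that agree with the data.

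The results have three limitations. The upper bound assumes analyticity, whereas [28] assumes only smoothness. We do not claim that the estimator is computationally efficient. When $N$ is comparable to $m$, our upper and lower exponents may differ by a factor of at most $2^{1/d}$.

Section 2 collects notation and analytic tools, and Section 3 states the algorithm and the main results. Sections 4 and 5 prove the upper and lower bounds. Three auxiliary lemmas are proved in the Appendix.

## 2 Notations and Theoretical Backgrounds

All manifolds are closed, connected and of dimension $d\ge1$. We write $\iota$ for the inclusion of $\mathcal M$ in $\mathbb R^D$, $g$ for its metric, $\pi$ for the nearest-point projection onto it, and $\nu$ for its uniform probability measure. The norm of $L^2(\nu)$ is $\|\cdot\|$. For complex vectors, $z\cdot z'$ denotes the bilinear product. Constants $C,c>0$ may change from line to line, but never depend on $m$, $N$ or $\sigma$.

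### 2.1 Manifold and Diffusion Space

Let $0=\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the Laplace–Beltrami operator $\Delta$, with eigenfunctions $\varphi_k$ orthonormal in $L^2(\nu)$. Put $\mathcal V_n=\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$. Weyl's law reads
$$\mu_k=(1+o(1))(k/W)^{2/d},\qquad W=(2\pi)^{-d}v_d\operatorname{vol}(\mathcal M), \tag{2.1}$$
where $v_d$ is the volume of the unit ball of $\mathbb R^d$. We normalize the unit ball of $\mathcal H_t$ as
$$\mathcal B_t(\mathcal M)=\{e^{-t\Delta/2}\psi:\|\psi\|\le1\}.$$

**Definition 1.** The class $\mathfrak M=\mathfrak M(\rho,B)$ consists of the analytic submanifolds of reach at least $\rho/B$ with the following property. For every unit-speed geodesic $\gamma$, the map $(\tau,\zeta)\mapsto\pi(\gamma(\tau)+\zeta)$ extends holomorphically to
$$\{(\tau,\zeta)\in\mathbb C\times\mathbb C^D:\ |\operatorname{Im}\tau|+B|\zeta|<\rho\},$$
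and the extension has modulus at most $B$.

Taking $\zeta=0$ shows that geodesics extend to the strip $|\operatorname{Im}\tau|<\rho$. Every closed analytic submanifold belongs to some such class, by Lemma 6. The constant $B$ will not appear in the rates.

The *chart at $x$* is the map $z\mapsto\pi(x+z)$ on $T_x\mathcal M\cong\mathbb R^d$. On a complex ball of uniform radius, the metric in this chart is holomorphic and equals $\delta_{ij}+O(|z|)$. The class $\mathfrak M$ is precompact in every $C^l$ topology, so (2.1) holds uniformly on it. The following two standard facts are also uniform on $\mathfrak M$.

First, if $v=\sum_k v_k\varphi_k$ is a finite sum, then $V(x,s)=\sum_k v_k\cosh(s\sqrt{\mu_k})\varphi_k(x)$ is harmonic on $\mathcal M\times\mathbb R$. By interior analyticity for elliptic equations [22], there are $c_0,R_0>0$ such that, for $R\le R_0$ and in the chart at $x$,
$$\sup_{z\in\mathbb C^d,\ |z|\le c_0R}|v(z)|^2\le CR^{-d-1}\int_{-R}^R\int_{U(x,R)}V^2\,d\nu\,ds. \tag{2.2}$$
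Here $U(x,R)$ is a geodesic ball. Estimates of this kind go back to [9]. For $v\in\mathcal V_n$, the right side is at most $CR^{-d}e^{2R\sqrt{\mu_n}}\|v\|^2$. Taking $R\asymp n^{-1/d}$ gives
$$\|v\|_{C^l}\le C_l\,n^{1/2+l/d}\|v\|. \tag{2.3}$$

Second, for some $l_0$ and $c>0$,
$$g'\mapsto e^{-t\Delta_{g'}/2}\quad\text{is bounded and holomorphic on }\{\|g'-g\|_{C^{l_0}}<c\}, \tag{2.4}$$
as a map from complex symmetric tensors to operators $L^2(\nu)\to C(\mathcal M)$. Indeed, $\Delta_{g'}-\Delta$ is a small relatively bounded perturbation. Neumann series for the resolvent [14, Chapter IX] show that $(1+\Delta_{g'})^ke^{-t\Delta_{g'}/2}$ is holomorphic on $L^2$, and that $(1+\Delta_{g'})^{-k}:L^2\to H^{2k}$ is holomorphic. It remains to take $k>d/4$.

We also use the inequality $\|F\|_{C^l}\le C\|F\|_\infty^{1-l/l'}\|F\|_{C^{l'}}^{l/l'}$ for $l<l'$, which we call interpolation.

### 2.2 Grauert Tubes

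The lower bound uses the following consequences of a theorem of Boutet de Monvel [5], proved in [19, 30]. Every closed analytic submanifold has a radius $\rho_0\in(0,\infty]$ with these properties.

- **(G1)** The map $(x,\mathbf v)\mapsto\exp_x(i\mathbf v)$ is a diffeomorphism from $\{|\mathbf v|<\rho_0\}$ onto a complexification of the manifold. Both $\iota$ and $g$ extend holomorphically to it, and $g$ remains nondegenerate. We write $G_s$ for the image of $\{|\mathbf v|<s\}$.
- **(G2)** For $s<s'<\rho_0$, each $\varphi_k$ extends holomorphically to $G_s$, with $\sup_{G_s}|\varphi_k|\le Ce^{s'\sqrt{\mu_k}}$.
- **(G3)** For sufficiently small $s<s'$, every holomorphic $F$ on $G_{s'}$ satisfies $|\langle F,\varphi_k\rangle|\le Ce^{-s\sqrt{\mu_k}}\sup_{G_{s'}}|F|$.

For the round sphere one can take $\rho_0=\infty$. Its complexification is the quadric $z\cdot z=1$, and (G2) holds because spherical harmonics are trigonometric polynomials along great circles.

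### 2.3 Propagation of Smallness and Random Sampling

The first lemma is a classical Remez-type inequality; compare [15].

**Lemma 1.** *Let $F$ be holomorphic with $|F|\le M$ on $\{z\in\mathbb C^d:|z|<12R\}$. Let $U$ be the closed real ball of radius $R$, and put $S=\max_U|F|$. If $E\subset U$ has measure at least $\theta|U|$, then*
$$\sup_E|F|\ge S\,(S/M)^{C\log(2/\theta)},$$
*where $C$ depends only on $d$.*

The next lemma controls the labeled inputs.

**Lemma 2.** *Let $\mathcal M\in\mathfrak M$ and $n\ge2$, and let $x_1,\dots,x_n$ be independent with law $\nu$. With probability at least $1-C/n$,*
$$\sum_{i\le n}v(x_i)^2\ge e^{-Cn^{1/d}\log n}\|v\|^2\qquad\text{for all }v\in\mathcal V_n.$$

The loss $n^{1/d}\log n$ in the exponent is small compared with $\mu_n$, but not compared with $\sqrt{\mu_n}$. For the unlabeled inputs we need a sharper bound.

**Lemma 3.** *Fix $\eta>0$. Let $\mathcal T$ be the space of real trigonometric polynomials on $\mathbb R^d/\mathbb Z^d$ with frequencies in a centered ball, and suppose that $\dim\mathcal T\le(1-\eta)n$. For independent uniform points $x_1,\dots,x_n$, with probability tending to one as $n\to\infty$,*
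$$\|v\|_\infty\le e^{Cn^{3/(4d)}\log n}\max_{i\le n}|v(x_i)|\qquad\text{for all }v\in\mathcal T.$$

These lemmas are proved in Appendices A, B and C.

## 3 Main Results

### 3.1 Diffusion-Based Regression on an Interpolating Manifold

We replace the graph of [28] by any manifold of the class that passes through the inputs. The next theorem shows that all such manifolds are exponentially close to the true one.

**Theorem 1.** *Fix $\eta>0$ and $l\in\mathbb N$. With probability tending to one as $N\to\infty$, uniformly over $\mathcal M\in\mathfrak M$, the following holds. If $\hat{\mathcal M}\in\mathfrak M$ contains $x_1,\dots,x_N$, then its projection $\hat\pi$ restricts to a diffeomorphism $\mathcal M\to\hat{\mathcal M}$, and*
$$\|\hat\pi-\iota\|_{C^l(\mathcal M)}\le e^{-(1-\eta)\rho\sqrt{\mu_N}}.$$

This leads to the following procedure.

> **Algorithm 1.**
>
> **Input:** labeled data $\{(x_i,y_i)\}_{i\le m}$, unlabeled data $\{x_i\}_{m<i\le N}$, and $d,\rho,B,t$.
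>
> **Step 1.** Choose any $\hat{\mathcal M}\in\mathfrak M(\rho,B)$ that contains all $N$ inputs.
>
> **Step 2.** Choose any minimizer $\hat f$ of $\sum_{i\le m}(y_i-f(x_i))^2$ over $f\in2\mathcal B_t(\hat{\mathcal M})$.
>
> **Output:** $\tilde f=\hat f\circ\hat\pi$.

Step 2 is the constrained form of kernel ridge regression with the heat kernel of $\hat{\mathcal M}$. It does not use the noise level.

### 3.2 Convergence Results

A *model* consists of a manifold, a regression function and a noise law satisfying three assumptions.

**Assumption 1.** The manifold belongs to $\mathfrak M(\rho,B)$, and the inputs are independent with law $\nu$.

**Assumption 2.** The regression function belongs to $\mathcal B_t(\mathcal M)$.

The source condition of [28] says that $f^*\in\mathcal H_{(2r+1)t}$. Since $t>0$ is arbitrary here, it is covered by changing $t$ and rescaling. The same applies to every power space $\mathcal H_t^\beta$ with $\beta>0$.

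**Assumption 3.** Given the inputs, the errors $\xi_i$ are independent and centered, and $|\xi_i|\le\sigma$, where $\sigma\in[0,1]$.

Exact labels correspond to $\sigma=0$. In that case the first term of (1.3) is $+\infty$.

**Theorem 2.** *Fix $\eta>0$. With probability tending to one as $m\to\infty$, uniformly over $N\ge m$, $\sigma\in[0,1]$ and all models, every output of Algorithm 1 satisfies*
$$\sup_{x\in\mathcal M}|\tilde f(x)-f^*(x)|\le e^{-(1-\eta)\mathcal E(\mathcal M;m,N,\sigma)}.$$

Our main result is the converse.

**Theorem 3.** *Let $\mathcal M_0$ be any closed analytic submanifold, let $0<\rho<\rho_0(\mathcal M_0)$, and let $B\ge B_0(\mathcal M_0,\rho)$. For every $\eta>0$ there are $c>0$ and $m_0$ with the following property. For all $N>m\ge m_0$, all $\sigma\in[0,1]$ and every estimator $\hat y$, there is a model, with manifold within $C^2$ distance $\eta$ of $\mathcal M_0$, for which*
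$$\mathbb P\Big(|\hat y-f^*(x_N)|\ge e^{-(1+\eta)\mathcal E(\mathcal M_0;m,N+m,\sigma)}\Big)\ge c.$$

When $N/m\to\infty$, we have $\mu_{N+m}\sim\mu_N$, so the two exponents agree. For fixed $\sigma>0$ the rate is $m^{-1/2+o(1)}$ whatever the value of $N$, as the supervised results [3, 25] suggest. Unlabeled inputs can improve the exponent only once $\log(1/\sigma)$ is at least of order $m^{1/d}$.

Call a rate *attainable* if some estimator meets it at all unlabeled inputs with probability tending to one, uniformly over the models whose manifolds lie in some $C^2$ neighborhood of $\mathcal M_0$.

**Corollary 1.** *In the setting of Theorem 3, let $\sigma=0$ and put*
$$N_*=\frac{(2\pi)^d}{v_d\operatorname{vol}(\mathcal M_0)}\Big(\frac t{2\rho}\Big)^d m^2.$$
*For every $\eta>0$ the following statements hold.*

1. *If $N\ge N_*$, then $e^{-(1-\eta)t\mu_m/2}$ is attainable. The rate $e^{-(1+\eta)t\mu_m/2}$ is not attainable even when the manifold is known.*
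2. *If $N\sim\theta N_*$ with $0<\theta<1$, then $e^{-(1-\eta)\theta^{1/d}t\mu_m/2}$ is attainable and $e^{-(1+\eta)\theta^{1/d}t\mu_m/2}$ is not.*
3. *If $N=m+1$, so that the test point is the only unlabeled input, then $e^{-(1-\eta)\rho\sqrt{\mu_m}}$ is attainable and $e^{-(1+\eta)2^{1/d}\rho\sqrt{\mu_m}}$ is not.*

*Proof.* By (2.1), $\rho\sqrt{\mu_N}\sim(N/N_*)^{1/d}\,t\mu_m/2$. The constant $W$ depends continuously on the manifold, so Theorems 2 and 3 apply. The statement for a known manifold is the label bound in Subsection 5.3. ∎

As an example, take the unit sphere $S^2$, on which the experiments of [28] are run. Here $W=1$, and every $\rho>0$ is allowed. The exponent is asymptotic to $\min\{\log(\sqrt m/\sigma),\,tm/2,\,\rho\sqrt N\}$, and the threshold is $N_*=(tm/2\rho)^2$.

## 4 Convergence Analysis

We bound the geometric error first and the regression error second. In each proof it suffices to treat small $\eta$, and to reach the conclusion with $C\eta$ in place of $\eta$.

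### 4.1 Geometric Error Analysis

**Lemma 4.** *Fix $\rho',r,\eta>0$. With probability tending to one as $N\to\infty$, uniformly over $\mathcal M\in\mathfrak M$, the following holds. Let $F:\mathcal M\to\mathbb R$ vanish at $x_1,\dots,x_N$ and extend holomorphically to $|z|<r$ in every chart. Suppose that along each unit-speed geodesic it extends to $|\operatorname{Im}\tau|<\rho'$ with modulus at most $1$. Then*
$$\|F\|_\infty\le e^{-(1-\eta)\rho'\sqrt{\mu_N}}.$$

*Proof.* Put $\omega=(1-\eta)\sqrt{\mu_N}$, and fix $R>0$ small in terms of $\eta$, $r$ and $\mathfrak M$. Choose a bounded number of charts so that every point has coordinates of norm at most $R/8$ in one of them. In each chart, regard $Q=[-R/2,R/2]^d$ as a torus. Let $\mathcal T$ be the space of trigonometric polynomials with frequencies $k\in(2\pi/R)\mathbb Z^d$ satisfying $|k|\le(1-\eta/2)\sqrt{\mu_N}$. By (2.1),
$$\dim\mathcal T=(1+o(1))(1-\eta/2)^d\,NR^d/\operatorname{vol}(\mathcal M).$$
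The density of $\nu$ on $Q$ is at least $(1-CR)/\operatorname{vol}(\mathcal M)$. By thinning, with probability tending to one the inputs include at least $(1-\eta/4)NR^d/\operatorname{vol}(\mathcal M)$ independent uniform points of $Q$. Lemma 3 then gives, in all these charts,
$$\|v\|_\infty\le e^{o(\omega)}\max_{x_i\in Q}|v(x_i)|\qquad(v\in\mathcal T). \tag{4.1}$$

Work on this event, and suppose that $\|F\|_\infty>e^{-\rho'\omega}$. Rescale $F$ so that $\|F\|_\infty=1$. The three lines theorem gives $|F(\gamma(\tau))|\le e^{\omega|\operatorname{Im}\tau|}$ along every unit-speed geodesic.

Choose a chart in which $|F|$ attains its maximum at a point $z_*$ with $|z_*|\le R/8$. In coordinates, $\exp_x(i\mathbf v)=x+i\mathbf v+O(|\mathbf v|^2)$. By the inverse function theorem, each $z=z'+iz''$ with $|z|\le2R$ has this form, with $|\mathbf v|_g\le(1+CR)|z''|$. Hence $|F(z)|\le e^{(1+CR)\omega|z''|}$. The function
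$$G(z)=F(z)e^{-\omega(z-z_*)\cdot(z-z_*)}$$
therefore satisfies, for $|z'|,|z''|\le R$,
$$|G(z'+iz'')|\le\exp\big((1+\eta/4)\omega|z''|-\omega|z'-z_*|^2\big). \tag{4.2}$$

Let $\chi$ be a smooth cutoff that equals $1$ for $|z'-z_*|\le R/8$ and vanishes for $|z'-z_*|\ge R/4$. Consider a frequency $k$ outside the spectrum of $\mathcal T$, so that $|k|\ge(1+\eta/2)\omega$. Put $H(z)=G(z)e^{-ik\cdot z}$ and $\zeta=-Rk/|k|$. The Cauchy–Riemann equations and integration by parts give
$$\int\chi H\,dz'=\int\chi(z')H(z'+i\zeta)\,dz'+i\int_0^1\!\!\int\big(\zeta\cdot\nabla\chi(z')\big)H(z'+is\zeta)\,dz'\,ds.$$
By (4.2), the two terms on the right are $O(e^{-\eta R\omega/4})$ and $O(e^{-R^2\omega/64})$.

Cauchy's estimates show that the derivatives of $\chi G$ of order $l$ are $O(\omega^l)$. The same Fourier coefficient is thus also $O((\omega/|k|)^{2d+2})$. Summing the geometric mean of the two bounds over $k$, we obtain $v\in\mathcal T$ with $\|\chi G-v\|_\infty\le e^{-c\omega}$. Then $|v(z_*)|\ge1/2$, while $|v(x_i)|\le e^{-c\omega}$ at every input in $Q$. This contradicts (4.1). ∎

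*Proof of Theorem 1.* With probability tending to one, the inputs are $N^{-1/(2d)}$-dense in $\mathcal M$. Then $F=\hat\pi-\iota$ is defined on $\mathcal M$, has size $o(1)$, and is holomorphic and bounded on complex chart balls of uniform radius. By interpolation, it is $o(1)$ in every $C^l$. Hence $\hat\pi$ embeds $\mathcal M$ in $\hat{\mathcal M}$. The image is open and closed, so $\hat\pi$ is a diffeomorphism.

Fix $\rho'<\rho$, a unit-speed geodesic $\gamma$ of $\mathcal M$, and $\tau_0\in\mathbb R$. Since $F$ is $o(1)$ in $C^3$, some unit-speed geodesic $\hat\gamma$ of $\hat{\mathcal M}$ satisfies $|\gamma-\hat\gamma|=o(1)$ on $[\tau_0-1,\tau_0+1]$. Both curves are bounded by $B$ on the strip $|\operatorname{Im}\tau|<\rho$. The two-constants theorem gives $|\gamma-\hat\gamma|=o(1)$ on the rectangle $|\operatorname{Re}\tau-\tau_0|\le1$, $|\operatorname{Im}\tau|\le\rho'$.

Now apply Definition 1 to $\hat{\mathcal M}$ with $\zeta=\gamma(\tau)-\hat\gamma(\tau)$. It shows that $\hat\pi(\gamma(\tau))$ extends to this rectangle with modulus at most $B$. The extensions for different $\tau_0$ agree, so $F\circ\gamma$ extends to $|\operatorname{Im}\tau|<\rho'$ with modulus at most $2B$. Since $F$ vanishes at the inputs, Lemma 4 applies to each component of $F/(2B)$. Taking $\rho'$ close to $\rho$ and interpolating proves the theorem. ∎

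### 4.2 Proof of Theorem 2

For large $m$ we have $\mathcal E\ge\frac12\log m$. Let $K\le m$ be the largest index with $t\mu_K/2\le3\mathcal E$. Then $K\to\infty$ and $K\le C\mathcal E^{d/2}$.

Identify $\hat{\mathcal M}$ with $\mathcal M$ through $\hat\pi$, which fixes the inputs. By Theorem 1 and (2.4),
$$\|e^{-t\hat\Delta/2}-e^{-t\Delta/2}\|_{L^2\to C}\le Ce^{-(1-\eta)\rho\sqrt{\mu_N}},$$
and the two uniform measures have ratio $1+o(1)$. Write $f^*=e^{-t\Delta/2}\psi$ and put $f'=e^{-t\hat\Delta/2}\psi$. This function is admissible in Step 2.

Expanding in the eigenfunctions of $\mathcal M$ and using (2.3), we can write $\hat f-f'=v+e$ with $v\in\mathcal V_K$ and
$$\|e\|_\infty+\|f'-f^*\|_\infty\le\kappa:=Ce^{-(1-\eta)\rho\sqrt{\mu_N}}+CK^Ce^{-t\mu_{K+1}/2}.$$
If $K<m$, then $\sqrt m\,e^{-t\mu_{K+1}/2}\le e^{-2\mathcal E}$. If $K=m$, then $\sqrt m=e^{o(\mathcal E)}$. In both cases $\sqrt m\,\kappa\le e^{-(1-2\eta)\mathcal E}$ for large $m$.

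Let $\|\cdot\|_m$ be the root mean square over the labeled inputs. Let $Z$ be the $\|\cdot\|_m$ norm of the projection of the noise vector onto the restriction of $\mathcal V_K$. Since $\mathbb EZ^2\le\sigma^2K/m$, we have $Z\le\sigma K/\sqrt m$ with probability at least $1-1/K$. Minimality of $\hat f$ gives
$$\|v+e\|_m^2\le2\langle\xi+f^*-f',\,v+e\rangle_m\le2Z\|v\|_m+2\sigma\kappa+2\kappa\|v+e\|_m.$$
Using $\sqrt{\sigma\kappa}\le\sigma/\sqrt m+\sqrt m\,\kappa$, we conclude that
$$\|v\|_m\le C\big(K\sigma/\sqrt m+\sqrt m\,\kappa\big)\le e^{-(1-3\eta)\mathcal E}.$$

Finally, form $\lfloor m/K\rfloor$ disjoint blocks of $K$ labeled inputs. By Markov's inequality, with probability at least $1-C/K$ the conclusion of Lemma 2 holds for at least half of them. Together with (2.3), this gives
$$\|v\|_\infty\le e^{CK^{1/d}\log K}\|v\|_m=e^{o(\mathcal E)}\|v\|_m.$$
Since $\|\hat f-f^*\|_\infty\le\|v\|_\infty+\kappa$, the proof is complete. ∎

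## 5 Lower Bound Analysis

In this section, $g,\nu,\Delta,\mu_k,\varphi_k$ refer to $\mathcal M_0$. We first show that a quantity cannot be estimated if it varies along the set of parameters consistent with the data. We then show that $f^*(x_N)$ does vary along this set.

### 5.1 Estimation from Exact Observations

The next lemma adapts the integration by parts behind the van Trees inequality [11]. It requires only an exponentially small lower bound on a Jacobian, yet loses only a polynomial factor.

**Lemma 5.** *Let $2\le n\le L$, and let $a$ be uniform on $[-1,1]^n$. Let $O_1,\dots,O_k,Y$ be holomorphic and bounded by $L$ on the polydisc $\max_j|a_j|<4$, and real at real points. Let $P(a)$ be the orthogonal projection onto the kernel of the Jacobian matrix $\nabla O(a)$, and put $J=\det(\nabla O\,\nabla O^{\mathsf T})$. If $J(0)\ge e^{-L}$, then every Borel function $\hat Y$ satisfies*
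$$\mathbb P\big(|\hat Y(O)-Y|\le L^{-C_0},\ |P\nabla Y|\ge1/L\big)\le2/L,$$
*where $C_0$ is an absolute constant.*

*Proof.* By Cauchy's estimates and Cramer's rule, $J$ and the entries of $JP$ are holomorphic and bounded by $M=e^{CL^2}$ on the polydisc of radius $3$.

We use a consequence of the Poisson–Jensen formula. If $F$ is holomorphic with $|F|\le M$ on the disc of radius $3$, then its number of zeros in $[-1,1]$ and the integral $\int_0^1\log(M/|F|)$ are both at most $C\log(M/|F(0)|)$.

Let $a^{(j)}$ be $a$ with its $j$-th coordinate set to zero. Write $a^{(j)}=s\theta$, where $s=\|a^{(j)}\|_\infty$. The variable $s$ is independent of $\theta$ and has density at most $n$. Applying the integral bound to $s\mapsto J(s\theta)$ gives
$$\mathbb E\log\big(M/J(a^{(j)})\big)\le CL^3. \tag{5.1}$$

Fix $a^{(j)}$ with $J(a^{(j)})>0$. Each entry $p$ of $P$ is meromorphic in $a_j$ and bounded by $1$ on the real segment, so its singularities there are removable. Counting the zeros of $J(p-y)$, we obtain
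$$\int_{-1}^1|\partial_jp|\,da_j=\int_{-1}^1\#\{a_j:p=y\}\,dy\le C\int_{-1}^1\log\frac{2M}{J(a^{(j)})\,|p(a^{(j)})-y|}\,dy.$$
By (5.1), it follows that $\mathbb E|\partial_jp|\le CL^3$.

Put $\chi(a)=1-\|a\|_\infty$ and $V=\chi P\nabla Y$. Then $\mathbb E|\operatorname{div}V|\le L^C$. Let $\Theta(s)=\delta\arctan(s/\delta)$. If $\hat Y$ is smooth, then $V\cdot\nabla(\hat Y\circ O)=0$ almost everywhere. Integration by parts on coordinate lines gives
$$\mathbb E\big[\chi|P\nabla Y|^2\,\Theta'(Y-\hat Y(O))\big]=-\mathbb E\big[\Theta(Y-\hat Y(O))\operatorname{div}V\big]\le2\delta L^C.$$
The resulting inequality extends to Borel $\hat Y$ by dominated convergence, since $\hat Y$ is a limit of smooth functions almost everywhere under the law of $O$.

Now $\Theta'\ge1/2$ on $[-\delta,\delta]$, and $\mathbb P(\chi<L^{-2})\le1/L$. Taking $\delta=L^{-C_0}$ with $C_0$ large proves the lemma. ∎

### 5.2 Perturbation Analysis

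Let $\mathbf n=\Delta\iota$. This is an analytic normal field. It is not identically zero, because harmonic functions on $\mathcal M_0$ are constant. For an analytic function $w$, put $\iota_w=\iota+w\mathbf n$ and $\mathcal M_w=\iota_w(\mathcal M_0)$, and let $g_w$ be the metric induced on $\mathcal M_0$.

**Lemma 6.** *Let $\rho<\rho_0$. There is $B_0=B_0(\mathcal M_0,\rho)$ with the following property. For every $\rho_1\in(\rho,\rho_0)$ and $B\ge B_0$, we have $\mathcal M_w\in\mathfrak M(\rho,B)$ whenever $w$ is real on $\mathcal M_0$, holomorphic on $G_{\rho_1}$, and sufficiently small there.*

*Proof.* Fix $\bar\rho\in(\rho,\rho_0)$ independently of $\rho_1$, and take $\rho<\rho_2<\min(\rho_1,\bar\rho)$. As $\sup_{G_{\rho_1}}|w|\to0$, the maps $\iota_w$ converge to $\iota$ with all derivatives on $G_{\rho_2}$. In particular, the reach of $\mathcal M_w$ is eventually at least half that of $\mathcal M_0$.

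The geodesic equation is a holomorphic ordinary differential equation. By (G1) and continuous dependence, every unit-speed geodesic $\gamma$ of $g_w$ extends to $|\operatorname{Im}\tau|\le\rho$, with $\gamma(\tau)\in G_{|\operatorname{Im}\tau|+o(1)}$. This is uniform in $\operatorname{Re}\tau$, since the equation can be restarted at any real time.

The projection of $\iota_w(\gamma(\tau))+\zeta$ is $\iota_w(z)$, where $z$ solves
$$\big(\iota_w(\gamma(\tau))+\zeta-\iota_w(z)\big)\cdot d\iota_w(z)=0.$$
At $\zeta=0$ and $z=\gamma(\tau)$, the derivative in $z$ is $-g_w$, which is invertible. The holomorphic implicit function theorem gives a solution within distance $C|\zeta|$ of $\gamma(\tau)$, provided that $|\zeta|\le c$ and this ball lies in $G_{\rho_2}$. The constants depend only on $\iota$ restricted to $G_{\bar\rho}$. For large $B_0$, both conditions follow from $|\operatorname{Im}\tau|+B_0|\zeta|<\rho$, and $|\iota_w(z)|\le B_0$. ∎

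The linear term of $g_w$ in $w$ is $wS$, where $S_{ij}=2\partial_i\iota\cdot\partial_j\mathbf n$ and $\operatorname{tr}S=2|\mathbf n|^2$. Let $\dot\Delta_w$ be the derivative of the Laplacian in the direction $wS$. For $w=1$, this operator has a nonzero principal symbol. Since eigenfunctions span a dense subspace of $C^\infty$, there is a normalized eigenfunction $\varphi$, with eigenvalue $\lambda$, such that $\dot\Delta_1\varphi\ne0$. Thus
$$\mathcal Dw=-\tfrac12e^{-t\lambda/2}\dot\Delta_w\varphi$$
is a nonzero differential operator in $w$, of order at most one, with analytic coefficients.

Let $Tw$ be the derivative of $\frac12e^{-t\Delta/2}\varphi$ with respect to the metric in the direction $wS$. Duhamel's formula gives
$$Tw=\int_0^{t/2}e^{-s(\Delta-\lambda)}\mathcal Dw\,ds,\qquad(\Delta-\lambda)Tw=\mathcal Dw-e^{-t(\Delta-\lambda)/2}\mathcal Dw. \tag{5.2}$$

A test input reveals the displacement of the manifold at that input. We therefore need perturbations that change the regression function at a point without moving the point. The next lemma finds them in every large subspace. Its proof counts Taylor coefficients on a grid, an idea that we borrow from Bourgain and Klein [4].

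**Lemma 7.** *For every $\eta>0$ there are $A,c>0$ with the following property. For all large $K$ and every subspace $\mathcal W\subset\mathcal V_K$ with $\dim\mathcal W\ge\eta K$,*
$$\nu\big\{x:\ \exists\,w\in\mathcal W\text{ with }\|w\|\le1,\ w(x)=0,\ |Tw(x)|\ge K^{-A}\big\}\ge c.$$

*Proof.* Otherwise there is a sequence of subspaces, with $K\to\infty$ and $A\to\infty$, along which the displayed set has measure $o(1)$. Let $E$ be its complement. Call a quantity *negligible* if it is $O(K^{-p})$ for every $p$, uniformly over the unit vectors and balls below.

*Step 1: reductions.* Put $h=\mu_K^{-1/2}$ and $\mathcal V'=\operatorname{span}\{\varphi_k:\mu_k\le4\mu_K\}$. By (G2) and (G3), for a small fixed $s>0$ and every unit $w\in\mathcal V_K$,
$$|\langle\mathcal Dw,\varphi_k\rangle|\le C\sqrt K\exp\big(\tfrac32s\sqrt{\mu_K}-s\sqrt{\mu_k}\big).$$
Projecting $Tw$ onto $\mathcal V'$ therefore changes it negligibly in every $C^l$. From now on, $Tw$ denotes this projection.

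We pass to the subspace of $\mathcal W$ on which the first $\lfloor\sqrt K\rfloor$ coefficients of $\mathcal Dw$ vanish. By (5.2), for unit $w$ in this subspace,
$$(\Delta-\lambda)Tw-\mathcal Dw\quad\text{is negligible in every }C^l. \tag{5.3}$$

*Step 2: Taylor coefficients determine a function.* Fix a large integer $j$. Cover $\mathcal M_0$, with bounded overlap, by closed chart balls $U_i$ of radius $c_0jh/100$. Their number is at most $CKj^{-d}$, with $C$ independent of $j$. Write $|v|_{j,x}=\max_{|\alpha|\le j}|\partial^\alpha v(x)|$.

For $v\in\mathcal V'$, let $M_i$ be the maximum of $|v|$ on the concentric complex ball of radius $c_0jh$. Summing (2.2) with $R=jh$ gives
$$\sum_i\nu(U_i)M_i^2\le Ce^{4j}\|v\|^2.$$
The Taylor polynomial of degree $j$ at any $p_i\in U_i$ approximates $v$ on $U_i$ within $2(2/99)^{j+1}M_i\le e^{-3j}M_i$. The remainders thus contribute at most $Ce^{-j}\|v\|$ to the norm of $v$. For large $j$ and any choice of the $p_i$, we obtain
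$$\|v\|\le C_j\max_i|v|_{j,p_i}\qquad(v\in\mathcal V'). \tag{5.4}$$

*Step 3: few conditions make $Tw$ negligible.* Call $U_i$ *regular* if $E$ fills at least half of it. Only $o(K)$ balls are not regular. For unit $w,w'\in\mathcal W$, put
$$\Omega=w\,Tw'-w'\,Tw.$$
For each $x$, the function $w(x)w'-w'(x)w$ lies in $\mathcal W$, vanishes at $x$, and has norm at most $C\sqrt K$. Its image under $T$ takes the value $\Omega(x)$ at $x$. Hence $\Omega$ is negligible on $E$.

By (2.2), $\Omega$ is polynomially bounded on the complex balls of Step 2. Lemma 1 and interpolation show that it is negligible in $C^{j+2}(U_i)$ on every regular ball. Let $\delta_0>0$ be a negligible bound for these norms and for the $C^{j+2}$ norm in (5.3). Put $\delta=\delta_0^\beta$, where $\beta=\beta(j)>0$ is chosen below.

On a regular ball, choose a unit $w'\in\mathcal W$ and a point $p_i\in U_i$ that maximize $|Tw'(p_i)|$. If the maximum is at most $\delta$, interpolation makes $|Tw|_{j,p_i}$ negligible for every unit $w\in\mathcal W$.

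Otherwise, put $q=w'/Tw'$ near $p_i$. Then $w=q\,Tw+\Omega/Tw'$, and (5.3) gives
$$\big|(\Delta-\lambda)Tw-\mathcal D(q\,Tw)\big|_{j,p_i}\le(K/\delta)^{C_j}\delta_0.$$
This is an approximate second-order equation for $Tw$ with principal part $\Delta$. Its coefficients have derivatives at $p_i$, up to order $j$, bounded by $(K/\delta)^{C_j}$. Impose on $w$ the linear conditions
$$\partial^\alpha Tw(p_i)=0\qquad(|\alpha|\le j,\ \alpha_1\le1).$$
There are at most $2(j+1)^{d-1}$ of them. Solving the equation for $\partial_1^2Tw$ and using induction on $\alpha_1$ gives $|Tw|_{j,p_i}\le(K/\delta)^{C_j'}\delta_0$. This is negligible if $\beta=1/(2C_j')$.

On each ball that is not regular, require all derivatives of $Tw$ of order at most $j$ to vanish at the center. In total we have imposed at most $CK/j+o(K)$ conditions. For unit $w$ satisfying them, $\|Tw\|$ is negligible by (5.4). By (2.3) and (5.3), $\mathcal Dw$ is then negligible in every $C^l$.

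*Step 4: few further conditions make $w$ negligible.* Write $\mathcal D=X+b$, with an analytic vector field $X$ and an analytic function $b$.

If $X\not\equiv0$, its zero set has measure zero. At the centers of all but $o(K)$ balls, some component $X^p$ therefore has modulus at least $1/K$. At each such center, impose $\partial^\alpha w=0$ for $|\alpha|\le j$ and $\alpha_p=0$. These are at most $(j+1)^{d-1}$ conditions. Solving for $\partial_pw$ and using induction on $\alpha_p$ makes all derivatives of $w$ up to order $j$ negligible there.

If $X\equiv0$, then $|b|\ge1/K$ at all but $o(K)$ centers, and the same conclusion needs no conditions. In either case, require all derivatives of $w$ up to order $j$ to vanish at the remaining centers.

By (5.4), a unit vector satisfying all our conditions would have negligible norm, which is impossible. Hence $\eta K\le CK/j+o(K)$, with $C$ independent of $j$. Taking $j>2C/\eta$ gives a contradiction. ∎

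### 5.3 Proof of Theorem 3

We prove a lower bound for each of the three terms of $\mathcal E$. It again suffices to treat small $\eta$ and to lose a factor $1+C\eta$ in the exponent. A randomized estimator is handled by conditioning on its seed.

**The noise bound.** Suppose that $\sigma>0$. On $\mathcal M_0$, take the constant functions $f^*=\pm c\sigma/\sqrt m$, and noise with density $\sigma^{-1}\cos^2(\pi\xi/(2\sigma))$ on $[-\sigma,\sigma]$. The square root of this density has derivative of $L^2$ norm $O(1/\sigma)$. The squared Hellinger distance between the two laws of the data is therefore $O(c^2)$. For small $c$, Le Cam's two-point argument gives an error of at least $c\sigma/\sqrt m$ with probability at least $1/4$.

**The label bound.** Take exact labels on the known manifold $\mathcal M_0$. Let $K=\lceil(1+\eta)m\rceil$, let $a$ be uniform on $[-1,1]^K$, and put
$$w_a=\sum_{k\le K}a_k\varphi_k,\qquad f^*=K^{-1/2}e^{-t\mu_K/2}w_a\in\mathcal B_t(\mathcal M_0).$$
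Condition on the inputs, and set $O=(w_a(x_i))_{i\le m}$ and $Y=w_a(x_N)$. By Lemma 2 and the Cauchy–Binet formula, $J(0)\ge e^{-m^C}$ with probability $1-o(1)$.

As a function of $x_N$, the quantity $|P\nabla Y|^2$ has mean at least $K-m$, and it is at most $CK$ by (2.3). It therefore exceeds $1$ with probability at least $c\eta$. Lemma 5, with $L$ a power of $m$, gives an error of at least $m^{-C}e^{-t\mu_K/2}$ with probability at least $c\eta-o(1)$, on average over $a$. Some value of $a$ gives the required model.

**The geometric bound.** Again take exact labels, and now put
$$K=\lceil(1+\eta)(N+m)\rceil,\qquad\varepsilon=e^{-(1+\eta)\rho\sqrt{\mu_K}}.$$
Let $(a,a')$ be uniform on $[-1,1]^{K+m}$, and define $w_a$ as above. We use the manifold $\mathcal M_{\varepsilon w_a}$. By (G2), $\varepsilon w_a\to0$ uniformly on $G_{(1+\eta/2)\rho}$. By Lemma 6, these manifolds belong to $\mathfrak M(\rho,B)$ for large $m$, and they converge to $\mathcal M_0$ in $C^2$.

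Identify each manifold with $\mathcal M_0$ through $\iota_{\varepsilon w_a}$, and let $\Delta_a$ be its Laplacian. The regression function is
$$f_{a,a'}=e^{-t\Delta_a/2}\Big(\tfrac12\varphi+\varepsilon^2\sum_{k\le m}a_k'\varphi_k\Big).$$
It satisfies Assumption 2 for large $m$. The parameters $a'$ serve only to give a lower bound on the Jacobian.

The inputs are $x_i=z_i+\varepsilon w_a(z_i)\mathbf n(z_i)$, where the $z_i\in\mathcal M_0$ are independent with density $1+O(\varepsilon K^C)$ relative to $\nu$. At a cost $O(N\varepsilon K^C)=o(1)$ in total variation, we may assume that they have law $\nu$ and are independent of $(a,a')$. Given the $z_i$, the data are a function of
$$O=\big((w_a(z_i))_{i\le N},\ (f_{a,a'}(z_i))_{i\le m}\big).$$
Put $Y=\varepsilon^{-1}(f_{a,a'}-f_{0,0})(z_N)$. By (2.3) and (2.4), $O$ and $Y$ are holomorphic and polynomially bounded on the polydisc of radius $4$. Moreover, for every unit $w\in\mathcal V_K$, viewed as a direction in the variable $a$,
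$$\partial_wY=Tw(z_N)+O(\varepsilon K^C). \tag{5.5}$$

Consider the square submatrix of $\nabla O(0)$ formed by the columns $a_1,\dots,a_N,a'_1,\dots,a'_m$. It is block triangular, with determinant
$$\det[\varphi_k(z_i)]_{i,k\le N}\cdot\det[\varphi_k(z_i)]_{i,k\le m}\cdot\varepsilon^{2m}\prod_{k\le m}e^{-t\mu_k/2}.$$
By Lemma 2 and the Cauchy–Binet formula, $J(0)\ge e^{-N^C}$ with probability $1-o(1)$.

Now fix $(a,a')$ and $z_1,\dots,z_{N-1}$, and define
$$\mathcal W=\big\{w\in\mathcal V_K:\ w(z_i)=0\ \ (i<N),\quad\partial_wf_{a,a'}(z_i)=0\ \ (i\le m)\big\}.$$
This subspace has dimension at least $K-N-m\ge\eta K/2$. It does not depend on $z_N$, because $m<N$.

By Lemma 7, with probability at least $c$ over $z_N$, there is a unit $w\in\mathcal W$ with $w(z_N)=0$ and $|Tw(z_N)|\ge K^{-A}$. The direction $(w,0)$ lies in the kernel of $\nabla O(a,a')$. Hence (5.5) gives
$$\mathbb P\big(|P\nabla Y|\ge K^{-A}/2\big)\ge c.$$

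Apply Lemma 5 conditionally on the $z_i$, with $L$ a sufficiently large power of $N$, and then integrate over the $z_i$. Every estimator satisfies
$$\mathbb P\big(|\hat y-f^*(x_N)|\ge\varepsilon N^{-C}\big)\ge c-o(1)$$
on average over $(a,a')$, and therefore for some fixed $(a,a')$. By (2.1),
$$\varepsilon N^{-C}\ge e^{-(1+3\eta)\rho\sqrt{\mu_{N+m}}}$$
for large $m$. This completes the proof. ∎

## Appendix A. Proof of Lemma 1

We may assume that $S>0$. Let $|F|$ attain the value $S$ at $z_*\in U$. By polar coordinates about $z_*$, some ray from $z_*$ meets $E$ in a set of length at least $c\theta R$. Let $f$ be the restriction of $F/F(z_*)$ to the complex line spanned by this ray, with origin at $z_*$. Then $f(0)=1$, and $|f|\le M/S$ on the disc of radius $4eR$.

Cartan's estimate [20, Lecture 11] states that, for small $\kappa>0$,
$$\log|f|\ge-\log(15e^3/\kappa)\log(M/S)$$
on the disc of radius $2R$, outside discs whose radii sum to at most $2\kappa R$. If $\kappa<c\theta/4$, these discs cannot cover the part of $E$ on the ray. ∎

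## Appendix B. Proof of Lemma 2

Let $v\in\mathcal V_n$ have norm $1$. Cover $\mathcal M$ by a bounded number of chart balls of a small fixed radius. Choose them so that any two are joined by a chain in which consecutive balls overlap in a fixed fraction of their volume. By (2.2), $|v|\le e^{Cn^{1/d}}$ on the complex balls of twelve times that radius.

On one ball, the maximum of $|v|$ is at least $1$. Applying Lemma 1 along the chains shows that the maximum is at least $e^{-Cn^{1/d}}$ on every ball. Another application, with $\theta=n^{-2}$, gives
$$\nu\{|v|<e^{-Cn^{1/d}\log n}\}\le Cn^{-2}. \tag{B.1}$$

We now use the reduction of invertibility to distances between rows, as in [26]. Let $\Phi=[\varphi_k(x_i)]_{i,k\le n}$. For each $i$, choose a unit $v\in\mathcal V_n$ that vanishes at the other $n-1$ points and depends only on them. The distance from row $i$ to the span of the other rows is at least $|v(x_i)|$.

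By (B.1), with probability at least $1-C/n$, all these distances are at least $e^{-Cn^{1/d}\log n}$. The sum of their inverse squares is $\|\Phi^{-1}\|_{\mathrm{HS}}^2$, which proves the lemma. ∎

## Appendix C. Proof of Lemma 3

Put $K=\dim\mathcal T$, and let $\mathbf e(x)\in\mathbb R^K$ list the values of an orthonormal basis at $x$. A nonzero trigonometric polynomial vanishes only on a null set, so almost surely any $K$ of the vectors $\mathbf e(x_i)$ are independent; see also [2].

Let $H$ be the orthogonal projection of $\mathbb R^n$ onto $\{(v(x_i))_i:v\in\mathcal T\}$, and put $A_i=\sum_{l\ne i}\mathbf e(x_l)\mathbf e(x_l)^{\mathsf T}$. We use the standard leverage identity (see [23])
$$1-H_{ii}=\big(1+\mathbf e(x_i)^{\mathsf T}A_i^{-1}\mathbf e(x_i)\big)^{-1}.$$

Partition the torus into congruent cubes $Q$ of volume $|Q|\asymp n^{-1/4}$, and set
$$Z_Q=\sum_{x_i\in Q}(1-H_{ii}).$$
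These variables sum to $n-K$. Since $\mathcal T$ is translation invariant, they are identically distributed, so $\mathbb EZ_Q\ge\eta n|Q|$.

If one point is resampled, the old and new ranges of $H$ share a subspace of codimension at most one. Thus $H$ changes by at most $2$ in trace norm, and $Z_Q$ changes by at most $3$. The Efron–Stein inequality gives $\operatorname{Var}Z_Q\le9n/2$. By Chebyshev's inequality and a union bound, all the $Z_Q$ are at least $1$ with probability $1-O(n^{-1/4})$.

On this event, each cube $Q$ contains a point $x_i$ with $1-H_{ii}\ge1/n$. That point belongs to
$$E_i=\{x:\mathbf e(x)^{\mathsf T}A_i^{-1}\mathbf e(x)\le n\}.$$
Since $E_i$ is independent of $x_i$,
$$\mathbb P\big(x_i\in E_i\cap Q,\ |E_i\cap Q|\le n^{-2}|Q|\big)\le n^{-2}|Q|.$$
The sum of these probabilities over $i$ and $Q$ is at most $1/n$. With probability tending to one, every cube $Q$ therefore has an index $i$ with $|E_i\cap Q|>n^{-2}|Q|$.

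On $E_i$, the Cauchy–Schwarz inequality gives $|v|\le n\max_l|v(x_l)|$ for all $v\in\mathcal T$. Given $v$, choose a cube $Q$ on which $|v|$ attains its maximum. The frequencies of $v$ are $O(n^{1/d})$, and $\operatorname{diam}Q=O(n^{-1/(4d)})$. Hence $|v|\le e^{Cn^{3/(4d)}}\|v\|_\infty$ on the concentric complex ball of radius $12\operatorname{diam}Q$. Lemma 1, applied to a ball circumscribing $Q$ with $\theta=cn^{-2}$, now gives
$$\|v\|_\infty\le e^{Cn^{3/(4d)}\log n}\max_l|v(x_l)|.\qquad∎$$
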